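# A Projected Subgradient Method with Adaptive Levels for Continuous Quasiconvex Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a projected subgradient method for finitely or countably many continuous quasiconvex objectives on a closed convex subset of a Hilbert space. Each step uses one objective, selected by comparing function values with decreasing upper levels. With no hypothesis on the iterates and no Lipschitz condition, a subsequence marked by the method either converges weakly to a Pareto optimal point or tends to infinity in norm. The first case occurs, for instance, on every bounded feasible set. For essentially quasiconvex objectives, the same holds for the full sequence. An explicit selection rule thus replaces both trajectory hypotheses in a theorem of Zhao, Köbis, Yao and Yao. Without essential quasiconvexity, no deterministic method using values and quasi-subgradients at feasible points can guarantee that its full sequence converges to a Pareto optimal point. For a fixed number of Lipschitz quasiconvex objectives on a bounded set, a companion method finds an $\varepsilon$-Pareto optimal point in $O(\varepsilon^{-2})$ steps, which is the best dimension-free order.

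**Keywords** Multiobjective optimization · Pareto optimality · Quasiconvex functions · Projected subgradient method · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29 · 90C60

## 1 Introduction

In multiobjective optimization, several criteria are minimized over a common feasible set. A feasible point is *Pareto optimal* if no criterion can be lowered without raising another. It is *weakly* Pareto optimal if the criteria cannot all be lowered at once. The weak notion is easier to reach numerically, but it accepts points that can still be improved at no cost.

This paper deals with quasiconvex criteria, which arise as ratios, negative utilities and location costs. Sums of such functions need not be quasiconvex, so weighted scalarization is of limited help.

Projected subgradient methods for convex criteria were analyzed by Bello Cruz [1] and Bento et al. [5]. For smooth quasiconvex criteria, projected gradient methods converge to stationary points, provided that some feasible point dominates all iterates [2,3]. The proximal method of [16] uses a completeness hypothesis and solves a constrained subproblem at each step. Da Cruz Neto et al. [8] introduced a subgradient method for unconstrained nonsmooth quasiconvex problems. For a single quasiconvex objective much more is known; see Kiwiel [12] and, recently, [11].

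The closest work is that of Zhao, Köbis, Yao and Yao [21]. They consider finitely many Lipschitz objectives $F=(f_1,\dots,f_m)$ on $\mathbb R^n$ that are *essentially quasiconvex*, that is, quasiconvex with all local minimizers global. Their Theorem 4.1 gives convergence of projected subgradient iterates $x_k$ to a Pareto optimal point under two further hypotheses:

- **A1.** Some feasible $z$ satisfies $F(z)\le F(x_k)$ for all $k$.
- **A2.** For each such $z$ and each $k$, an index maximizing $f_i(x_k)-f_i(z)$ is used in step $k$, with a weight bounded away from zero.

Both concern the run rather than the problem. Moreover, A1 fails as soon as two iterates are Pareto optimal with different values. It cannot simply be deleted, even for convex objectives on an interval (Example 5.1).

We show that both hypotheses become unnecessary when the objective used in each step is chosen by a suitable rule. The price is that function values must be evaluated. Our results are as follows.

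1. For continuous essentially quasiconvex objectives, the full sequence converges weakly to a Pareto optimal point unless it tends to infinity in norm (Theorem 4.1). All step sizes of [21] are allowed. No Lipschitz condition is needed, the space may be any Hilbert space, and there may be countably many objectives.
2. For merely continuous quasiconvex objectives, this remains true for a subsequence marked by the method. The restriction to a subsequence is unavoidable for deterministic feasible methods (Proposition 5.1).
3. Divergence is excluded by standard conditions on the data (Corollary 4.1), and an additional computation then gives convergence in norm (Corollary 4.2). The theorem also covers closed convex pointed ordering cones with nonempty interior in $\mathbb R^m$ (Corollary 4.3). The nonsmooth cone-quasiconvex case was left for future work in [2].
4. For $m$ quasiconvex $L$-Lipschitz objectives on a set of diameter at most $D$, a companion method reaches Pareto gap $\varepsilon$ within $(2m)^{O(\log 2m)}(LD/\varepsilon)^2$ steps (Theorem 5.1). This gap measures Pareto optimality, not only its weak form.

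Several ingredients are classical. Switching between objective steps and constraint steps is due to Polyak [19]; see [20] for quasiconvex versions. Bounding some criteria while minimizing another is the $\varepsilon$-constraint method [13]. Successive near-minimization over nested sets is the idea behind ordering principles such as [7]. What we add are a level update that keeps the relevant steps compatible with the unknown limit, and a stopping test for the subproblems that needs no modulus of continuity.

Section 2 collects the tools, Sect. 3 states the algorithm, and Sect. 4 proves convergence. Section 5 treats sharpness and complexity, and Sect. 6 concludes. The complexity bound is proved in the Appendix.

## 2 Preliminaries and Auxiliary Results

Let $H$ be a real Hilbert space. Let $C\subseteq H$ be nonempty, closed and convex, and let $\Omega\supseteq C$ be open and convex. We write $P_C$ for the projection onto $C$ and $B(z,\rho)$ for a closed ball. The index set $I$ is either $\{1,\dots,m\}$ or $\{1,2,\dots\}$. The relations $\le$ and $<$ between vectors are required in every component. Given $f_i:\Omega\to\mathbb R$, we consider
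$$\min_{x\in C}F(x),\qquad F=(f_i)_{i\in I}.\tag{1}$$

**Definition 2.1** A point $x^*\in C$ is *Pareto optimal* if every $z\in C$ with $F(z)\le F(x^*)$ satisfies $F(z)=F(x^*)$.

A function is quasiconvex if its sublevel sets are convex. Our search directions are normalized quasi-subgradients in the sense of [9,12].

**Definition 2.2** Let $f:\Omega\to\mathbb R$ be continuous and quasiconvex. If $x$ does not minimize $f$ on $\Omega$, then $Gf(x)$ is the set of unit vectors $g$ such that
$$\langle g,w-x\rangle\le0\quad\text{whenever } f(w)<f(x).$$
If $x$ is a minimizer, then $Gf(x)$ consists of $0$ and the unit vectors that satisfy this inequality for all minimizers $w$.

For $\Omega=H$, the method of [21] uses the following variant of Plastria's subdifferential [18]:
$$\partial^{\le}f(x)=\{s:\ \langle s,w-x\rangle\le f(w)-f(x)\text{ whenever }f(w)\le f(x)\}.$$
Normalizing a nonzero element of this set gives an element of $Gf(x)$. The next two lemmas are standard.

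**Lemma 2.1** *Let $f$ be continuous and quasiconvex. Then $Gf(x)\neq\emptyset$, and every $g\in Gf(x)$ has the following properties.*

(i) *If $f(z)<f(x)$, then $\langle g,x-z\rangle\ge0$. If $f<f(x)$ on $B(z,\rho)\subseteq\Omega$, then $\langle g,x-z\rangle\ge\rho$.*

(ii) *If $f$ is essentially quasiconvex and $f(z)\le f(x)$, then $\langle g,x-z\rangle\ge0$.*

(iii) *If $f$ is essentially quasiconvex and $L$-Lipschitz on $\Omega=H$, then $Lg\in\partial^{\le}f(x)$.*

*Proof* At a minimizer, all assertions follow from the definitions. Otherwise $\{f<f(x)\}$ is nonempty, open and convex and does not contain $x$. Separation gives $Gf(x)\ne\emptyset$.

For (i), take $w=z$ and $w=z+\rho g$ in Definition 2.2.

For (ii), a point $z$ with $f(z)=f(x)$ is not a global minimizer, hence not a local one. It is therefore a limit of points of $\{f<f(x)\}$, to which (i) applies.

For (iii), let $f(w)\le f(x)$ and $\tau>\langle g,x-w\rangle\ge0$. Then $\langle g,w+\tau g-x\rangle>0$, so $f(x)\le f(w+\tau g)\le f(w)+L\tau$. Let $\tau$ decrease to $\langle g,x-w\rangle$. □

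**Lemma 2.2** *Let $x,z\in C$, $\|g\|\le1$, $\alpha\ge0$ and $\gamma\in(0,1]$. Then $x^+=x+\gamma(P_C(x-\alpha g)-x)$ belongs to $C$, and*
$$\|x^+-z\|^2\le\|x-z\|^2-2\gamma\alpha\langle g,x-z\rangle+\gamma\alpha^2.\tag{2}$$

*Proof* Nonexpansiveness of $P_C$ gives the claim for $\gamma=1$. The general case follows from the convexity of $C$ and of $\|\cdot-z\|^2$. □

**Proposition 2.1** (Opial's lemma [15]) *Let $T\subseteq H$ be nonempty. Suppose that $\lim_k\|u_k-z\|$ exists and is finite for every $z\in T$, and that all weak sequential cluster points of $\{u_k\}$ lie in $T$. Then $\{u_k\}$ converges weakly to a point of $T$.*

## 3 The Algorithm

The following is our only standing hypothesis on the objectives.

**Assumption 3.1** Each $f_i$ is continuous and quasiconvex on $\Omega$.

Take any $\gamma_k\in(0,1]$ and $\alpha_k\ge0$ with
$$\sum_k\gamma_k\alpha_k=\infty,\qquad\sum_k\gamma_k\alpha_k^2<\infty,\tag{3}$$
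and put $h_k=\gamma_k\alpha_k$. Choose tolerances $e_t>0$ and integers $N_t\ge0$, with $N_0=0$, such that
$$\sum_te_t<\infty,\qquad\sum_{k\ge N_t}\gamma_k\alpha_k^2\le e_t^2\quad(t\ge0).\tag{4}$$
Such data always exist and depend only on the step sizes. We set $e_{-1}=0$. Finally, fix a sequence $\{i_t\}$ that visits every element of $I$ infinitely often.

The iterations are grouped into phases. Phase $t$ consists of the indices $k_t\le k<k_{t+1}$. It tries to lower $f_{i_t}$ within the set
$$S_t:=\{x\in C:F(x)<r^t\},$$
where $r^t$ is the current vector of levels.

**Algorithm 3.1** Input: $x_0\in C$ and $r^0\in(\mathbb R\cup\{+\infty\})^I$ with $F(x_0)<r^0$ and only finitely many finite entries. One may take $r^0\equiv+\infty$.

**Step 0.** Set $y_0=x_0$ and $k=t=k_0=0$.

**Step 1.** If $x_k\in S_t$, call $k$ *productive* and set $j_k=i_t$. Otherwise call $k$ *corrective* and choose any $j_k$ with $f_{j_k}(x_k)\ge r^t_{j_k}$. Take $g_k\in Gf_{j_k}(x_k)$, set
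$$x_{k+1}=x_k+\gamma_k\big(P_C(x_k-\alpha_kg_k)-x_k\big),\tag{5}$$
and increase $k$ by one.

**Step 2.** Let $\Pi_t$ be the set of productive indices in $[k_t,k)$. If $k<N_{t+1}$ or $\sum_{l\in\Pi_t}h_l<t+1$, return to Step 1. Otherwise set $k_{t+1}=k$.

**Step 3.** Write $i=i_t$. Let $l_t$ be the *first* index minimizing $f_i(x_l)$ over $l\in\Pi_t$, and mark the point $y_{t+1}=x_{l_t}$. Let $\Delta_t$ be the smallest positive number among
$$e_t,\qquad r_i^t-f_i(y_{t+1}),\qquad f_i(x_l)-f_i(y_{t+1})\quad(l\in\Pi_t).$$
Set $r_i^{t+1}=f_i(y_{t+1})+\Delta_t/2$ and $r_j^{t+1}=r_j^t$ for $j\ne i$.

**Step 4.** If $\|x_k-y_{t+1}\|>e_t$, replace $x_k$ by $y_{t+1}$; we call this a *reset*. Increase $t$ by one and return to Step 1.

Only finitely many levels are finite at any time, so each step evaluates finitely many objectives. In statements about phase $t$, the symbol $x_{k_t}$ denotes the point after a possible reset, and $x_{k_{t+1}}$ the point before one.

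The construction gives
$$y_t\in S_t,\qquad S_{t+1}\subseteq S_t,\qquad\|x_{k_t}-y_t\|\le e_{t-1},\tag{6}$$
and, for $i=i_t$,
$$r_i^{t+1}<r_i^t,\qquad r_i^{t+1}\le f_i(y_{t+1})+e_t,\qquad r_i^{t+1}<f_i(x_l)\quad(l\in\Pi_t,\ l<l_t).\tag{7}$$

**Proposition 3.1** *Every phase ends after finitely many steps.*

*Proof* Suppose that phase $t$ never ends. By Step 2, the sum of $h_k$ over its productive indices is finite. Since $y_t\in S_t$ and only finitely many levels are finite, $F<r^t$ holds on some ball $B(y_t,\rho)\subseteq\Omega$ with $\rho>0$.

Put $d_k=\|x_k-y_t\|$. For corrective $k$, Lemma 2.1(i) and (2) give
$$d_{k+1}^2\le d_k^2-2\rho h_k+\gamma_k\alpha_k^2.$$
For productive $k$, we use $2d_k\le1+d_k^2$ to obtain
$$d_{k+1}^2\le d_k^2+h_k(1+d_k^2)+\gamma_k\alpha_k^2.$$
The product of the factors $1+h_k$ over productive indices is finite, so $\{d_k\}$ is bounded. Summing both inequalities now shows that the sum of $h_k$ over corrective indices is finite too. This contradicts (3). □

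**Remark 3.1** Consider the setting and step sizes of [21], and enlarge $L$ so that $L\ge1$. Theorem 4.1 will show that no reset occurs. By Lemma 2.1(iii), update (5) is then exactly the update of [21, Algorithm 3.1] with index set $I_k=\{j_k\}$ and subgradient $Lg_k$. In that setting, our method is a selection rule for their iteration.

## 4 Convergence Analysis

Call step $k$ *safe* for $z\in C$ if $\langle g_k,x_k-z\rangle\ge0$. By Lemma 2.1(i), every corrective step of phase $t$ is safe for every $z\in S_t$.

**Lemma 4.1** (i) *Let $k_t\le l\le k\le k_{t+1}$. If steps $l,\dots,k-1$ are safe for $z$, then $\|x_k-z\|\le\|x_l-z\|+e_t$.*

(ii) *If $z\in S_t$ and $f_{i_t}<f_{i_t}(y_{t+1})$ on $B(z,\rho)\subseteq\Omega$, then*
$$2\rho(t+1)\le\|x_{k_t}-z\|^2+e_t^2.$$

*Proof* For (i), sum (2) and use (4) together with $k_t\ge N_t$.

For (ii), every productive $k$ satisfies $f_{i_t}(x_k)\ge f_{i_t}(y_{t+1})$, so $\langle g_k,x_k-z\rangle\ge\rho$ by Lemma 2.1(i). The corrective steps are safe for $z$. Sum (2) over the phase and use $\sum_{k\in\Pi_t}h_k\ge t+1$. □

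Estimate (ii) does not depend on how thin $S_t$ is. This is why Step 2 counts only productive steps. The next estimate explains the choice of level in Step 3.

**Proposition 4.1** *For $z\in S_{t+1}$ and $k_t\le k\le l_t$,*
$$\|y_{t+1}-z\|-e_t\le\|x_k-z\|\le\|y_t-z\|+e_{t-1}+e_t.\tag{8}$$

*Proof* A productive index $l<l_t$ of phase $t$ satisfies $f_{i_t}(z)<r_{i_t}^{t+1}<f_{i_t}(x_l)$ by (7). Hence all steps $k_t,\dots,l_t-1$ are safe for $z$. Apply Lemma 4.1(i) between $k$ and $l_t$, and between $k_t$ and $k$, and use (6). □

The levels decrease to a vector $\bar r\in[-\infty,\infty)^I$. Each component decreases strictly infinitely often, so
$$T:=\bigcap_tS_t=\{z\in C:F(z)\le\bar r\}.$$
This set is closed and convex. Taking $k=l_t$ in (8) gives $\|y_{t+1}-z\|\le\|y_t-z\|+e_{t-1}+e_t$ for $z\in T$. Since $\sum_te_t<\infty$,
$$\lim_t\|y_t-z\|\ \text{ exists and is finite for every }z\in T.\tag{9}$$

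**Proposition 4.2** (i) *If $u_n\in S_{t_n}$ and $t_n\to\infty$, then every weak cluster point of $\{u_n\}$ belongs to $T$.*

(ii) *Every $z\in T$ satisfies $F(z)=\bar r$ and is Pareto optimal.*

*Proof* (i) For each $s$, the set $\{x\in C:F(x)\le r^s\}$ is closed and convex, hence weakly closed. It contains $u_n$ for all large $n$. The intersection of these sets is $T$.

(ii) Suppose that $z\in T$ and $f_i(z)<c<\bar r_i$ for some $i$ and $c$. Choose $\rho>0$ with $f_i<c$ on $B(z,\rho)\subseteq\Omega$. For all large $t$ with $i_t=i$, (7) gives
$$f_i(y_{t+1})\ge\bar r_i-e_t\ge c.$$
Lemma 4.1(ii) therefore yields $2\rho(t+1)\le\|x_{k_t}-z\|^2+e_t^2$ for infinitely many $t$. The right side is bounded by (6) and (9), a contradiction. Thus $F=\bar r$ on $T$.

If $w\in C$ and $F(w)\le F(z)$, then $w\in T$, and so $F(w)=F(z)$. □

We can now prove the main result. In $\mathbb R^n$, its weak limits are ordinary limits.

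**Theorem 4.1** *Under Assumption 3.1, every run of Algorithm 3.1 satisfies exactly one of the following.*

(a) *$T\ne\emptyset$, and $\{y_t\}$ converges weakly to a Pareto optimal point $x^*$. Moreover, $F(x^*)<r^0$ and $f_i(y_t)\to f_i(x^*)$ for every $i\in I$.*

(b) *$T=\emptyset$, and $\|y_t\|\to\infty$.*

*If every $f_i$ is also essentially quasiconvex, then no reset occurs. The full sequence $\{x_k\}$ then converges weakly to $x^*$ in case (a), and $\|x_k\|\to\infty$ in case (b).*

*Proof* By Proposition 4.2(i), all weak cluster points of $\{y_t\}$ lie in $T$. If $T=\emptyset$, there is no bounded subsequence, which gives (b).

If $T\ne\emptyset$, then (9) and Proposition 2.1 give $y_t\rightharpoonup x^*\in T\subseteq S_0$. This point is Pareto optimal by Proposition 4.2(ii). Each $f_i$ has closed convex sublevel sets in $C$, so it is weakly lower semicontinuous there. Hence
$$f_i(x^*)\le\liminf_tf_i(y_t)\le\limsup_tf_i(y_t)\le\bar r_i=f_i(x^*),$$
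which completes (a).

Now let all $f_i$ be essentially quasiconvex. Call $l\in\Pi_t$ a *record* if $f_{i_t}(x_l)<f_{i_t}(x_{l'})$ for all earlier $l'\in\Pi_t$. The first productive index is a record, and $l_t$ is the last record. For $k_t\le k\le k_{t+1}$, we find a point $u_k\in S_t$ close to $x_k$.

Suppose first that phase $t$ has a record $l\le k$. Take the latest one and put $u_k=x_l$. The corrective steps among $l,\dots,k-1$ are safe for $u_k$. A productive index $l'$ in this range has $f_{i_t}(x_{l'})\ge f_{i_t}(u_k)$, so its step is safe by Lemma 2.1(ii). Lemma 4.1(i) gives $\|x_k-u_k\|\le e_t$. In particular,
$$\|x_k-y_{t+1}\|\le e_t\qquad(l_t\le k\le k_{t+1}),\tag{10}$$
so no reset occurs.

If there is no such record, then steps $k_t,\dots,k-1$ are all corrective. Put $u_k=y_t$. Lemma 4.1(i) and (6) give $\|x_k-u_k\|\le e_{t-1}+e_t$.

Thus $\|x_k-u_k\|\to0$. By Proposition 4.2(i), all weak cluster points of $\{x_k\}$ lie in $T$. In case (b), this forces $\|x_k\|\to\infty$.

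In case (a), estimates (8) and (10) together cover all indices of each phase. With (9), they show that $\lim_k\|x_k-z\|$ exists and is finite for every $z\in T$. By Proposition 2.1, $\{x_k\}$ converges weakly. Its limit is $x^*$, because $\{y_t\}_{t\ge1}$ is a subsequence. □

**Corollary 4.1** *Case (a) holds under any one of the following conditions.*

(i) *$S_0$ is bounded, as happens when $C$ is bounded.*

(ii) *For one index $i$, all sets $\{x\in C:f_i(x)\le c\}$ are bounded.*

(iii) *$I$ is finite, each $f_i$ is bounded below on $C$, and $F(C)+\mathbb R^m_+$ is closed.*

(iv) *The run satisfies A1.*

*Proof* Under (i) or (ii), some $S_t$ is bounded, which excludes (b). Under (iii), the vectors $r^t$ eventually lie in $F(C)+\mathbb R_+^m$ and are bounded below. Their limit $\bar r$ then lies in this set, so $T\ne\emptyset$. Under (iv), the point $z$ from A1 satisfies $F(z)\le F(y_t)<r^t$ for all $t$, so $z\in T$. □

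Convergence in norm can be obtained by a side computation. Fix $a\in H$ and let $\varphi=\|\cdot-a\|$. For each $t$, run a separate copy of Steps 1 and 2 of phase $t$, starting from $x_{k_t}$ and using $\varphi$ instead of $f_{i_t}$ in the productive steps. Let $w_t$ minimize $\varphi$ among the productive iterates of this copy.

**Corollary 4.2** *In case (a), $\{w_t\}$ converges in norm to the Pareto optimal point $P_T(a)$.*

*Proof* The proofs of Proposition 3.1 and Lemma 4.1(ii) apply unchanged to the copy. Let $p=P_T(a)$, and take any $\rho>0$ with $B(p,\rho)\subseteq\Omega$. If $\varphi(w_t)>\varphi(p)+\rho$, then $2\rho(t+1)\le\|x_{k_t}-p\|^2+e_t^2$. This is possible for only finitely many $t$. Hence
$$\limsup_t\|w_t-a\|\le\|p-a\|.$$
Every weak cluster point of $\{w_t\}$ lies in $T$ and is at least as close to $a$ as $p$ is, so it equals $p$. Thus $w_t-a\rightharpoonup p-a$, and the bound on the norms makes the convergence strong. □

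Countably many objectives suffice to treat nonpolyhedral orders. Let $K\subseteq\mathbb R^m$ be a closed convex pointed cone with nonempty interior. A map $V:\Omega\to\mathbb R^m$ is *$K$-quasiconvex* if all sets $\{x:V(x)\in v-K\}$ are convex. By [4], this holds exactly when $\langle d,V(\cdot)\rangle$ is quasiconvex for every extreme direction $d$ of the dual cone $K^*$.

**Corollary 4.3** *Let $V$ be continuous and $K$-quasiconvex. Let $\{d_i\}_{i\in I}$ be a finite or countable dense subset of the unit extreme directions of $K^*$, and apply Algorithm 3.1 to $f_i=\langle d_i,V(\cdot)\rangle$. Then either $\|y_t\|\to\infty$, or $\{y_t\}$ converges weakly to a $K$-efficient point, that is, to some $x^*\in C$ with $V(C)\cap(V(x^*)-K)=\{V(x^*)\}$.*

*Proof* The cone $K^*$ is closed and pointed, so it is generated by its extreme directions. Thus $v\in K$ if and only if $\langle d_i,v\rangle\ge0$ for all $i$. Since $K$ is pointed, Pareto optimality for $(f_i)$ is the same as $K$-efficiency. Apply Theorem 4.1. □

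## 5 Sharpness and Complexity Results

We first show that the iteration of [21] needs some selection rule once A1 is removed.

**Example 5.1** Let $C=[-1,1]$, $f_1(x)=\max\{x,2x-2\}$ and $f_2(x)=f_1(-x)$. These functions are convex and $2$-Lipschitz. On $C$ we have $\partial^\le f_1=[1,\infty)$ and $\partial^\le f_2=(-\infty,-1]$.

Run [21, Algorithm 3.1] with equal weights, $\gamma_k=1$ and $\alpha_k=1/(k+1)$. The admissible subgradient pairs $(2,-1)$ and $(1,-2)$ give $x_{k+1}=P_C(x_k-\alpha_k/4)$ and $x_{k+1}=P_C(x_k+\alpha_k/4)$, respectively. Use the first pair until $-1$ is reached, then the second until $1$ is reached, and repeat. The resulting sequence does not converge.

Next, essential quasiconvexity cannot be dropped from the last part of Theorem 4.1, even by changing the algorithm. A *deterministic feasible method* produces points $x_k\in C$. Each point is determined by $C$ and by the answers $f_i(x_l)$ and $g_i(x_l)$, $l<k$, where $g_i(x)\in Gf_i(x)$ is a selection supplied by an oracle.

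**Proposition 5.1** *Let $C$ be the closed unit disc in $\mathbb R^2$. For every deterministic feasible method, there are $1$-Lipschitz quasiconvex functions $f_1,f_2$ on $\mathbb R^2$ and selections $g_1,g_2$ for which $\{x_k\}$ does not converge to a Pareto optimal point.*

*Proof* Let $Q$ be a countable dense subset of the unit circle. Let $X$ be the set of all points that the method can produce when every value received is $0$ and every direction received lies in $Q$. Then $X$ is countable. Choose distinct unit vectors $p_1,p_2\notin X$, and put
$$d_i(x)=\|x-2p_i\|,\qquad f_i=\min\{0,d_i-1\}.$$
These functions are quasiconvex and $1$-Lipschitz, and they vanish on $C$.

For $x\in C\setminus\{p_i\}$ we have $d_i(x)>1$, so we can choose $g_i(x)\in Q$ with
$$\langle g_i(x),x-2p_i\rangle\ge\tfrac12(1+d_i(x)).\tag{11}$$
Since $\{f_i<0\}=\{d_i<1\}$, this gives $g_i(x)\in Gf_i(x)$. Complete the selections arbitrarily. By induction, every $x_k$ lies in $X$ and hence differs from $p_1$ and $p_2$.

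If $\{x_k\}$ diverges, we are done. Otherwise let $x^*$ be its limit, and assume by symmetry that $x^*\ne p_1$. The compact set $\{x_k:k\ge0\}\cup\{x^*\}$ misses $p_1$. Hence $d_1\ge1+2\theta$ on this set for some $\theta>0$.

Replace $f_1$ by $\tilde f_1=\min\{0,d_1-1-\theta\}$. Then $\tilde f_1(x_k)=0$, and (11) shows that $g_1(x_k)\in G\tilde f_1(x_k)$. With these same answers, the method produces the same sequence. In the new problem, $x^*$ has value $(0,0)$ and is dominated by $p_1$, which has value $(-\theta,0)$. □

We turn to complexity. For finite $I$, define the *Pareto gap* of $y\in C$ by
$$\Gamma(y)=\sup\{f_i(y)-f_i(z):\ i\in I,\ z\in C,\ F(z)\le F(y)\}.$$
It vanishes exactly at the Pareto optimal points. We call $y$ *$\varepsilon$-Pareto optimal* if $\Gamma(y)\le\varepsilon$.

Proposition 3.1 gives no a priori bound on the length of a phase. With Lipschitz data, a different choice of levels gives a finite guarantee. Below, one step consists of one evaluation of $F$, one quasi-subgradient and one projection.

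**Theorem 5.1** *Let $f_1,\dots,f_m$ be quasiconvex and $L$-Lipschitz on $H$, let $\operatorname{diam}C\le D$, and let $0<\varepsilon\le LD$. Given $L$, $D$, $\varepsilon$ and a point of $C$, the deterministic method in the Appendix finds $y\in C$ with $\Gamma(y)\le\varepsilon$ in at most $c_m(LD/\varepsilon)^2$ steps. Here $c_m=(2m)^{O(\log2m)}$ depends only on $m$.*

**Remark 5.1** The dependence on $\varepsilon$ is optimal among dimension-free bounds. If all $f_i$ equal one convex function $f$, then $\Gamma=f-\min_Cf$. Minimizing Lipschitz convex functions on a ball of sufficiently high dimension requires on the order of $(LD/\varepsilon)^2$ first-order queries in the worst case [14].

## 6 Conclusion and Outlook

An explicit choice of the objective in each step makes hypotheses A1 and A2 of [21] unnecessary. On bounded feasible sets, continuity and quasiconvexity alone give weak convergence of the marked iterates to a Pareto optimal point. Essential quasiconvexity extends this to all iterates, and Proposition 5.1 shows that it cannot be omitted for that purpose.

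Some questions remain. We do not claim that the mere existence of a Pareto optimal point excludes case (b) on unbounded sets. Our complexity bound concerns the companion method and not Algorithm 3.1 itself. We also do not know whether $c_m$ can be made polynomial in $m$. The practical performance of both methods remains to be tested.

## Appendix: Proof of Theorem 5.1

After rescaling, we may assume $L=D=1$ and $0<\varepsilon\le1$. Write $\mathbf 1=(1,\dots,1)$. Call $y\in C$ *$(s,\delta)$-stable* if
$$z\in C,\quad F(z)\le F(y)+\delta\mathbf 1\quad\Longrightarrow\quad F(z)\ge F(y)-s\mathbf 1.$$
Every feasible point is $(1,\delta)$-stable. An $(\varepsilon,\delta)$-stable point with $\delta\ge0$ has gap at most $\varepsilon$.

The basic routine is an approximate feasibility test, like the gap queries of [17].

**Lemma A.1** *For $q\in\mathbb R^m$ and $0<\delta\le1$, there is a routine $\mathrm{Test}(q,\delta)$ that takes at most $2\delta^{-2}$ steps. It either returns $x\in C$ with $F(x)\le q+\delta\mathbf 1$ or fails. It does not fail if some $z\in C$ satisfies $F(z)\le q$.*

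*Proof* Start at any $x\in C$. While some $f_j(x)>q_j+\delta$, replace $x$ by $P_C(x-\delta g)$ with $g\in Gf_j(x)$. Declare failure after $\lfloor\delta^{-2}\rfloor+1$ replacements.

If $F(z)\le q$, then $f_j<f_j(x)$ on $B(z,\delta)$. By Lemma 2.1(i) and (2), each replacement lowers $\|x-z\|^2$ by at least $\delta^2$. This quantity starts at no more than $1$, so failure is impossible. □

The next lemma already has the right order in $s$, but a large constant. It adds summable penalties as in the Borwein–Preiss variational principle [6]. For a related grid search on shrinking boxes, see [10].

**Lemma A.2** *For $0<s<1$, an $(s,s/(6m))$-stable point can be found in at most $A_ms^{-2}$ steps, where $A_m=2(56m(m+2))^{m+2}$.*

*Proof* Let $J$ be the least integer with $2^Js\ge1$, and put
$$s_j=2^js,\qquad\eta_j=\frac{2^{-j/(m+2)}}{4(m+2)},\qquad\delta_j=\frac{\eta_js_j}{3m}.$$
Since $1-2^{-\tau}\ge\tau/2$ on $[0,1]$, we have $\sum_{j\ge0}\eta_j\le1/2$. Also $\delta_j\le1$ for $j\le J$.

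Start from any $u_{J+1}\in C$. For $j=J,\dots,0$, define
$$\Phi_j(v)=\sum_{i=1}^mv_i+\sum_{l=j+1}^J\eta_l\|v-F(u_l)\|_\infty.$$
For $v\le v'$, these functions satisfy
$$\tfrac12\|v'-v\|_1\le\Phi_j(v')-\Phi_j(v)\le\tfrac32\|v'-v\|_1.\tag{12}$$
By downward induction, we construct $u_j\in C$ with
$$\Phi_j(F(u_j))\le\inf_{z\in C}\Phi_j(F(z))+\eta_js_j.\tag{13}$$

Let $W_j=\{v:\|v-F(u_{j+1})\|_\infty\le s_{j+1}\}$. The infimum in (13) may be restricted to points with $F(z)\in W_j$. For $j=J$, this holds because $F(C)\subseteq W_J$. For $j<J$ and $F(z)\notin W_j$, it holds because (13) at index $j+1$ gives
$$\Phi_j(F(z))>\Phi_{j+1}(F(z))+\eta_{j+1}s_{j+1}\ge\Phi_{j+1}(F(u_{j+1}))=\Phi_j(F(u_{j+1})).$$

Take a grid of spacing $\delta_j$ such that each $v\in W_j$ has a grid point $q$ with $v\le q\le v+\delta_j\mathbf 1$. At most $(4s_j/\delta_j+2)^m\le(14m/\eta_j)^m$ points are needed. Run $\mathrm{Test}(q,\delta_j)$ at each of them, and let $u_j$ minimize $\Phi_j\circ F$ among the returned points.

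For every $z\in C$ with $F(z)\in W_j$, some test returns $x$ with $F(x)\le F(z)+2\delta_j\mathbf 1$. By (12), $\Phi_j(F(x))\le\Phi_j(F(z))+3m\delta_j$, which proves (13).

Stage $j$ costs at most $(14m/\eta_j)^{m+2}s_j^{-2}=A_m2^{-j-1}s^{-2}$ steps. The total is therefore at most $A_ms^{-2}$.

Finally, let $\delta=s/(6m)$ and $v'=F(u_0)+\delta\mathbf 1$. If $z\in C$ and $F(z)\le v'$, then (12) and (13) give
$$f_i(u_0)-f_i(z)\le\|v'-F(z)\|_1\le2\big(\Phi_0(v')-\Phi_0(F(z))\big)\le3m\delta+2\eta_0s\le s$$
for every $i$. So $u_0$ is the required point. □

**Lemma A.3** *Let $0<s'\le s\le1$, $0<\kappa\le1$ and $\kappa'=\kappa/(6m)$. From an $(s,\kappa s)$-stable point $y$, an $(s',\kappa's')$-stable point can be found in at most $6m^2s/(\kappa'^2s'^3)$ steps.*

*Proof* Put $\delta=\kappa's'$ and start with $u=y$. In each round, run $\mathrm{Test}(q,\delta)$ for each $i$, with $q_i=f_i(u)-s'$ and $q_j=f_j(u)+\delta$ for $j\ne i$. If all $m$ tests fail, then $u$ is $(s',\delta)$-stable. Otherwise move $u$ to a returned point.

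A move raises each objective by at most $2\delta$. It lowers their sum by at least $s'-2m\delta\ge s'/2$. Suppose that $n=\lfloor2ms/s'\rfloor+1\le3ms/s'$ moves occur. Then
$$F(u)\le F(y)+2n\delta\mathbf 1\le F(y)+\kappa s\mathbf 1,$$
while the sum of the objectives has fallen by more than $ms$. This contradicts the stability of $y$. Hence there are at most $n$ rounds, each costing at most $2m\delta^{-2}$ steps. □

*Proof of Theorem 5.1* Let $M$ be the least positive integer with $4^{3^M-1}\ge A_m$. Since $\log A_m=O(m\log2m)$, we have $M=O(\log2m)$. For $0\le l\le M$, put
$$b_l=2^{3^{M-l}-1},\qquad\sigma_l=\min\{1,\varepsilon b_l\},\qquad\kappa_l=(6m)^{-l-1}.$$

First find a $(\sigma_0,\kappa_0\sigma_0)$-stable point. If $\sigma_0=1$, any feasible point will do. Otherwise Lemma A.2 provides one in at most $A_m(\varepsilon b_0)^{-2}\le\varepsilon^{-2}$ steps.

Next, for $l=1,\dots,M$, use Lemma A.3 to pass to a $(\sigma_l,\kappa_l\sigma_l)$-stable point. We have $\sigma_{l-1}/\sigma_l^3\le4\varepsilon^{-2}$. This is immediate if $\sigma_l=1$, and otherwise follows from $b_{l-1}=4b_l^3$.

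Since $\sigma_M=\varepsilon$, the last point has gap at most $\varepsilon$. The total number of steps is at most
$$\varepsilon^{-2}\Big(1+24m^2\sum_{l=1}^M(6m)^{2l+2}\Big)\le(6m)^{2M+4}\varepsilon^{-2}.$$
Thus $c_m=(6m)^{2M+4}$ has the stated properties. □

## References

1. Bello Cruz, J.Y.: A subgradient method for vector optimization problems. SIAM J. Optim. **23**, 2169–2182 (2013)
2. Bello Cruz, J.Y., Bento, G.C., Bouza Allende, G., Costa, R.F.B.: The inexact projected gradient method for quasiconvex vector optimization problems. arXiv:1212.1048
3. Bello Cruz, J.Y., Lucambio Pérez, L.R., Melo, J.G.: Convergence of the projected gradient method for quasiconvex multiobjective optimization. Nonlinear Anal. **74**, 5268–5273 (2011)
4. Benoist, J., Borwein, J.M., Popovici, N.: A characterization of quasiconvex vector-valued functions. Proc. Amer. Math. Soc. **131**, 1109–1113 (2003)
5. Bento, G.C., Cruz Neto, J.X., Santos, P.S.M., Souza, S.S.: A weighting subgradient algorithm for multiobjective optimization. Optim. Lett. **12**, 399–410 (2018)
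6. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
7. Brézis, H., Browder, F.E.: A general principle on ordered sets in nonlinear functional analysis. Adv. Math. **21**, 355–364 (1976)
8. Da Cruz Neto, J.X., Da Silva, G.J.P., Ferreira, O.P., Lopes, J.O.: A subgradient method for multiobjective optimization. Comput. Optim. Appl. **54**, 461–472 (2013)
9. Greenberg, H.J., Pierskalla, W.P.: Quasi-conjugate functions and surrogate duality. Cahiers Centre Études Rech. Opér. **15**, 437–448 (1973)
10. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
11. Khachatryan, R., Lara, F.: Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization. arXiv:2611.15144
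12. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
13. Miettinen, K.: Nonlinear Multiobjective Optimization. Springer (1998)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. **73**, 591–597 (1967)
16. Papa Quiroz, E.A., Apolinário, H.C.F., Villacorta, K.D., Oliveira, P.R.: A linear scalarization proximal point method for quasiconvex multiobjective minimization. J. Optim. Theory Appl. **183**, 1028–1052 (2019)
17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proc. 41st IEEE FOCS, pp. 86–92 (2000)
18. Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes. J. Optim. Theory Appl. **46**, 37–53 (1985)
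19. Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. **8**, 593–597 (1967)
20. Stonyakin, F., Stepanov, A., Gasnikov, A., Titov, A.: Mirror descent for constrained optimization problems with large subgradient values. arXiv:1908.00218
21. Zhao, X., Köbis, M.A., Yao, Y., Yao, J.-C.: A projected subgradient method for nondifferentiable quasiconvex multiobjective optimization problems. J. Optim. Theory Appl. **190**, 82–107 (2021)
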